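# Responding to Contagious Attacks with Lossy Reallocation: A Tight Logarithmic Approximation, with an Application to Epidemic Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network security game of Bai et al., an attack spreads to many nodes, and the defender responds by transferring resources between neighbors. A node is lost unless its threshold is fully met. Bai et al. showed that the optimal response for a given allocation is NP-hard to compute and that the natural relaxation has an unbounded integrality gap. Their approximation algorithm uses extra resource.

We study the response problem without extra resource, and we allow resource to be lost in transit. The amount that arrives may be any concave piecewise linear function of the amount sent, including one with exponentially many pieces given by an oracle.

We give a deterministic polynomial time $O(\log n)$-approximation on networks with $n$ nodes. The ratio does not depend on the thresholds, values, capacities or transfer functions. Unless P = NP, it is optimal up to a constant factor, even for lossless transfers.

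Nonlinear transfers can also express the epidemic threshold of a network. As a consequence, we obtain an $O(\log n)$-approximation for removing a minimum-cost set of nodes and edges from an undirected graph with nonnegative weights so that its spectral radius is at most a given value. Earlier polylogarithmic guarantees for this problem allow that value to be exceeded.

## 1 Introduction

Network security games ask how a defender should use limited resources to protect the nodes of a graph. Bai et al. (2021, 2023) introduced a version motivated by the spread of a virus. An attack reaches every node within some distance of its origin. The defender then moves resources along edges, and pays for each attacked node that remains below its threshold.

Bai et al. gave a bi-criteria algorithm for their game, which comes within a factor $1/(1-\epsilon)$ of the optimal loss by using $1/\epsilon$ times the resource. Once an outbreak has begun, however, the resource is fixed, and the defender has to decide which nodes to give up. For this decision they proved NP-hardness and exhibited an unbounded integrality gap.

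The standard tool for such decisions is the greedy algorithm for submodular cover (Wolsey 1982). It repeatedly gives up the node that removes the most shortfall per unit of value. Its ratio is logarithmic in the range of the shortfall, and can therefore be linear in the size of the network.

**Example 1.1.** An attack covers a star whose center holds $2^h$ freely transferable units and needs none itself. There are $h+1$ leaves of value $1$, with thresholds $2^{h-1},\dots,2,1,1$. One more leaf has value $3$ and threshold $2^h$. Giving up this last leaf costs $3$ and saves all the others. The greedy algorithm instead keeps halving the shortfall, and loses $h+1$.

The difficulty grows when transfers are lossy, for instance because supplies spoil or routes become congested. Losses put arbitrary numbers into the constraint matrix. With nonlinear losses, even a network described by small integers can miss its requirements by a tiny amount. In this paper we show that none of this affects the achievable ratio by more than a constant factor.

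### 1.1 Our Results

We determine the approximability of the optimal response for a fixed allocation. Unless P = NP, no polynomial time algorithm has ratio $o(\log n)$, even in the original lossless model (Theorem 3.1). We give a deterministic $O(\log n)$-approximation that uses no extra resource and allows concave piecewise linear transfer functions (Corollary 4.2).

The algorithm solves a more general problem (Theorem 4.1). Each link of a network places loads on its two ends, and may choose the pair of loads from a convex polygon. We must give up a cheap set of nodes so that no other node is overloaded. The polygons may have exponentially many vertices, provided that these have polynomial encoding length and that linear functions can be optimized over them. The ratio is $24\ln n+18$.

Section 5 gives two applications.

- **Source location with gains.** We obtain an $O(\log n)$-approximation for opening capacitated sources in a network with linear or concave piecewise linear gains. All demands and capacities are respected.
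- **Epidemic thresholds.** Let $M$ be a symmetric rational matrix with nonnegative off-diagonal entries. We obtain an $O(\log n)$-approximation for removing nodes and edges until its largest eigenvalue is at most a given $\tau$, with no slack in $\tau$. We do not claim a matching lower bound for this application.

The main idea is to learn the scale on which shortfall should be measured. From a fractional solution we build a normalization of the dual certificates of infeasibility, under which no certificate has shortfall above $n^3$. A greedy phase of logarithmic cost reduces this to $1/(4n)$. The surviving certificates then fall into at most $n$ families. Either all the families can be hit cheaply, or one of them reveals a better normalization.

### 1.2 Other Related Work

Security games with shared resources were studied by Gan, An and Vorobeychik (2015) and by Li, Tran-Thanh and Wu (2020). In those models, sharing does not weaken the sender.

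Wolsey's algorithm underlies many results on covering with hard capacities (Bar-Ilan, Kortsarz and Peleg 2001; Chuzhoy and Naor 2006). For source location with integer data it gives a ratio logarithmic in the total demand (Andreev et al. 2009; Kortsarz and Nutov 2012). Fleischer (2010) established submodularity for generalized flows. For machine activation, Li and Khuller (2011) obtain ratio $1+\ln(n/\epsilon)$ while fractionally assigning $n-\epsilon$ of the $n$ jobs. For explicitly listed covering constraints, Kolliopoulos and Young (2005) obtain a ratio logarithmic in the number of constraints and independent of the numbers. Our constraints are implicit, and there can be exponentially many.

The spectral radius governs a standard condition for an epidemic to die out (Ganesh, Massoulié and Towsley 2005). Reducing it optimally is NP-hard (Van Mieghem et al. 2011). The closest work is that of Saha et al. (2015), who give ratios $O(\log^2 n)$ and $O(\log n)$ when the threshold may be exceeded by a factor $1+\epsilon$, for constant $\epsilon>0$. Chandrasekaran, Chekuri and Kulkarni (2025) treat the related problem of reducing graph density as submodular cover.

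We use several existing ideas. Inequality (3) below and the greedy analysis are due to Wolsey (1982). Using a rounding procedure as a separation oracle follows Carr et al. (2000). Maximizing supermodular functions over sublattices follows Topkis (1978). Flows with concave gains are studied by Végh (2014), and edges described by convex sets by Diamandis, Angeris and Edelman (2024).

## 2 Model Description

We follow the notation of Bai et al. The network is a graph $G(V,E)$ with $n$ nodes. Node $v$ has a threshold $\theta_v\ge0$, a value $\alpha_v\ge0$ and a given resource $r_v\ge0$. Edge $(z,v)$ has a weight $w_{zv}\in[0,1]$. We write $N(v)$ for the neighbors of $v$, and $N_k(u)$ for the ball of radius $k$ around $u$. All numbers are rational and encoded in binary.

### 2.1 Lossy Transfers and Defending Power

**Definition 2.1 (Reallocation Strategy).** A reallocation strategy specifies the amount $t(z,v)$ that each node $z$ sends to each neighbor $v$, subject to
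$$0\le t(z,v)\le w_{zv}r_z,\qquad \sum_{v\in N(z)}t(z,v)\le r_z .$$

**Definition 2.2 (Defending Power).** Each ordered pair of neighbors has a *transfer function* $g_{zv}:[0,w_{zv}r_z]\to\mathbb R_{\ge0}$. It is concave and piecewise linear, with $g_{zv}(0)=0$. The defending power of $v$ is
$$p_v=r_v-\sum_{z\in N(v)}t(v,z)+\sum_{z\in N(v)}g_{zv}(t(z,v)).$$

The original model is the case $g_{zv}(t)=t$.

### 2.2 Loss of a Response

**Definition 2.3 (Response Problem).** Given the attacked node $u$ and the radius $k$, find a reallocation strategy that minimizes
$$\mathsf{Loss}(u)=\sum_{v\in N_k(u):\;p_v<\theta_v}\alpha_v .$$

**Remark.** We call a nonempty finite set $\Lambda\subset\mathbb Q^2$ *accessible* if we are given a bound $L$ on the encoding length of its points, and an oracle that returns a point minimizing any given rational linear function. Running times may depend polynomially on $L$, but not on $|\Lambda|$.

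We assume that the breakpoints $(t,g(t))$ of each transfer function, including both endpoints, form an accessible set. An explicit list is accessible. So is the interpolation of a concave quadratic at exponentially many equally spaced points, for which the oracle is a binary search.

## 3 Structure of the Optimal Response

We begin with the lower bound. We then restate the problem in a form whose dual is easy to work with.

### 3.1 Hardness

The proof of the following theorem is in the appendix.

**Theorem 3.1.** *There is a constant $c>0$ such that, for every $k\ge1$, approximating the response problem within $c\ln n$ is NP-hard. This holds for lossless transfers and values in $\{0,1\}$.*

### 3.2 Link System Formulation

**Definition 3.2 (Link System).** A link system has a node set $U$ and a set of links. Node $v$ has a *base load* $\beta_v\in\mathbb Q$ and a cost $c_v\in\mathbb Q_{\ge0}\cup\{\infty\}$. Each link has an ordered pair of distinct ends $(a,b)$ and an accessible set $\Lambda$. It chooses a point $(q,q')\in\operatorname{conv}\Lambda$, which adds $q$ to the load of $a$ and $q'$ to the load of $b$.

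A set $A\subseteq U$ is *feasible* if the links can choose their points so that every node outside $A$ has total load at most $0$. We write $\mathsf{OPT}$ for the minimum cost of a feasible set.

**Lemma 3.3.** *The response problem reduces to a link system with at most $2n$ nodes and the same optimum. A feasible set $A$ of finite cost yields, in polynomial time, a strategy with loss at most $c(A)$.*

*Proof.* For each $z\in V$, create a stock node $z'$ with base load $-r_z$ and infinite cost. For each $v\in N_k(u)$, create a node $v$ with base load $\theta_v$ and cost $\alpha_v$. For $z\in N(v)$, add a link $(z',v)$ whose points are $(t,-g_{zv}(t))$, over the breakpoints of $g_{zv}$. Add a link $(v',v)$ with points $(0,0)$ and $(r_v,-r_v)$, which represents the resource that $v$ keeps.

Given a strategy, let the links choose the points corresponding to the amounts sent and kept. Every stock node has load at most $0$, and $v$ has load $\theta_v-p_v$. Hence the lost nodes form a feasible set.

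Conversely, let $A$ be feasible with finite cost. Suitable choices for the links can be found by linear programming (see Section 4.4). Let $t(z,v)$ be the first coordinate chosen by link $(z',v)$. By concavity, this link lowers the load of $v$ by at most $g_{zv}(t(z,v))$. The stock nodes ensure that the amounts sent and kept by each $z$ sum to at most $r_z$. Thus $t$ is a strategy, and $p_v\ge\theta_v$ for all attacked $v\notin A$. ∎

### 3.3 Certificates of Infeasibility

From here to the end of Section 4, $n$ denotes $|U|$, except in Corollary 4.2. Vectors $x,z$ lie in $\mathbb R^U_{\ge0}$. We write $x\vee z$ and $x\wedge z$ for the coordinatewise maximum and minimum. Define the *shortfall*
$$F(x)=\sum_{v}\beta_vx_v+\sum_{\text{links }(a,b,\Lambda)}\ \min_{(q,q')\in\Lambda}\,(qx_a+q'x_b),$$
and the *slack* $\sigma(x)=-F(x)$. The function $F$ is concave, and $F(\lambda x)=\lambda F(x)$ for $\lambda\ge0$. We call $x$ a *certificate* if $F(x)>0$.

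**Lemma 3.4.** *A set is feasible if and only if it meets the support of every certificate.*

*Proof.* Both conditions hold for $A=U$, so let $A\ne U$. The possible load vectors form a polytope $P$, and $F(x)=\min_{\ell\in P}\ell\cdot x$. By the minimax theorem, $\min_{\ell\in P}\max_{v\notin A}\ell_v$ equals the maximum of $F$ over probability vectors vanishing on $A$. The claim follows by homogeneity. ∎

The next lemma is the only place where we use that a link has two ends. Define the *interaction*
$$I(x,z)=F(x\vee z)+F(x\wedge z)-F(x)-F(z).$$
Part (a) is a known property of concave homogeneous functions of two variables (see Marinacci and Montrucchio 2008).

**Lemma 3.5.** *For all $x,x',z\ge0$:*

*(a) $I(x,z)\ge0$;*

*(b) $I(x\vee x',z)\le I(x,z)+I(x',z)$.*

*Proof.* Linear terms contribute nothing to $I$, so consider the term $f(x_a,x_b)$ of one link. For a rectangle $Q=[s,S]\times[t,T]$ with $0\le s<S$ and $0\le t<T$, let
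$$\Delta(Q)=f(S,T)+f(s,t)-f(S,t)-f(s,T).$$
If $(x_a,x_b)$ and $(z_a,z_b)$ are comparable, the link contributes $0$ to $I(x,z)$. Otherwise it contributes $\Delta$ of the rectangle that they span.

(a) The numbers $\lambda=\frac{T(S-s)}{ST-st}$ and $\lambda'=\frac{S(T-t)}{ST-st}$ lie in $[0,1]$, and
$$(S,T)=\lambda(S,t)+\lambda'(s,T),\qquad (s,t)=(1-\lambda)(S,t)+(1-\lambda')(s,T).$$
As a minimum of linear functions, $f$ is superadditive and homogeneous. Applying this to both identities and adding gives $\Delta(Q)\ge0$.

(b) The quantity $\Delta$ is additive when a rectangle is subdivided, so by (a) it is monotone under inclusion. Let $X=x\vee x'$. If the projections of $X$ and $z$ are comparable, there is nothing to prove. Otherwise we may assume by symmetry that $X_a>z_a$, $X_b<z_b$ and $X_a=x_a$. Then $x_b\le X_b<z_b$. The rectangle $[z_a,x_a]\times[x_b,z_b]$ spanned by $x$ and $z$ therefore contains the one spanned by $X$ and $z$. ∎

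We often use part (a) in the form
$$\sigma(x\wedge z)\le\sigma(x)+\sigma(z)+F(x\vee z).\tag{1}$$

**Observation.** Supermodularity of a shortfall function says nothing by itself about which sets are feasible. For any upward closed family $\mathcal F$, the function equal to $0$ on $\mathcal F$ and to $2^{-|A|}$ on other sets $A$ is nonincreasing and supermodular. Part (b) is the additional property that lets us control the range of the shortfall.

## 4 Computing the Response

In this section we prove the main theorem.

**Theorem 4.1.** *There is a deterministic polynomial time algorithm that, given a link system with $n$ nodes and finite $\mathsf{OPT}$, finds a feasible set of cost at most $(24\ln n+18)\cdot\mathsf{OPT}$.*

Combined with Lemma 3.3, it gives the following.

**Corollary 4.2.** *On a network with $n$ nodes and accessible concave piecewise linear transfer functions, the response problem has a deterministic polynomial time $(24\ln n+35)$-approximation that uses no extra resource.*

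Fix a guess $C>0$ for the optimum. A *candidate* is a rational vector $y\in[0,1]^U$ such that $y_v=0$ whenever $c_v>C$, and $\sum_{v:y_v>0}c_vy_v\le C$. A *cut* is a linear inequality that $y$ violates and that holds for the indicator vector of every feasible set. The theorem will follow from the next lemma.

**Lemma 4.3 (Rounding).** *Given a candidate $y$, we can find in polynomial time either a cut or a feasible set of cost at most $(12\ln n+9)\,C$. The encoding length of the cut is bounded by a polynomial in the size of the link system, independently of $y$.*

We describe the rounding procedure in Sections 4.1–4.3, and bound its running time in Section 4.4.

Call a set $S$ *light* if $y(S)=\sum_{v\in S}y_v<1/2$. We first select $A_0=\{v:y_v\ge1/2\}$, at cost at most $2C$. If $A_0=U$ we are done. Otherwise let $U'=U\setminus A_0$. Throughout the procedure, the indices $a,b$ range over $U'$, and all vectors other than $y$ are nonnegative and supported in $U'$.

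### 4.1 Normalizing the Certificates

We maintain a *pool* of light subsets of $U'$. Initially it consists of the singletons.

**Step 1.** For all pool sets $S,S'$, possibly equal, test whether some certificate is supported in $S\cup S'$. If so, return the cut $y(S\cup S')\ge1$, which is valid by Lemma 3.4.

Suppose that all tests pass. Call a vector *pooled* if its support lies in a pool set. For pooled $z,z'$ we have
$$\sigma(z\wedge z')+\sigma(z\vee z')+I(z,z')=\sigma(z)+\sigma(z'),\tag{2}$$
and all five terms are nonnegative. In particular, among vectors supported in one pool set, the slack of a meet or a join is at most the sum of the slacks.

For each $a$, let
$$\mu_a=\min\{\sigma(z): z\text{ pooled},\ z_a=1\}.$$
Fix a minimizer $z^a$ and a pool set $S_a$ containing its support. By homogeneity, $\mu_az_a\le\sigma(z)$ for every pooled $z$.

We measure an arbitrary vector $x$ by the slack needed to imitate it on two coordinates:
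$$\varphi_{ab}(x)=\min\{\sigma(z):\operatorname{supp}z\subseteq S_a,\ z_a\ge x_a,\ z_b\le x_b\}.$$
We call a vector satisfying these constraints an *$(a,b)$-witness* for $x$. The case $a=b$ is included. A witness always exists, namely the vector equal to $x_a$ at $a$ and to $0$ elsewhere. All the minima above are attained, because they come from feasible linear programs bounded below by $0$. Finally, let
$$\rho(x)=\max_{a,b}\varphi_{ab}(x),\qquad \mathcal L=\{x:\rho(x)\le1\}.$$
Note that $\rho(\lambda x)=\lambda\rho(x)$ for $\lambda\ge0$.

**Lemma 4.4.** *If all tests of Step 1 pass, then:*

*(a) $\mathcal L$ contains $0$ and is closed under $\vee$ and $\wedge$;*

*(b) $\rho(z)\le2\sigma(z)$ for every pooled $z$;*

*(c) $F(x)\le n^3$ for every $x\in\mathcal L$.*

*Proof.* (a) We have $\rho(0)=0$. Fix $x,x'\in\mathcal L$ and a pair $(a,b)$. A witness for whichever of $x,x'$ is larger at $a$ is also a witness for $x\vee x'$. A witness for whichever is smaller at $b$ is also a witness for $x\wedge x'$.

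(b) The vector $z\wedge(z_a\cdot z^a)$ is an $(a,b)$-witness for $z$. By (2), its slack is at most $\sigma(z)+\mu_az_a\le2\sigma(z)$.

(c) For each pair $(a,b)$, take a witness $z^{ab}$ for $x$ with slack at most $1$. Let $d^a=\bigwedge_b z^{ab}$. Then
$$\operatorname{supp}d^a\subseteq S_a,\qquad d^a\le x,\qquad d^a_a=x_a,\qquad 0\le\sigma(d^a)\le n.$$
Hence $x=\bigvee_ad^a$. By (2), all $a,b$ satisfy
$$\sigma(d^b\wedge d^a)+I(d^b,d^a)\le2n.$$

Number the nodes of $U'$ as $1,2,\dots$, and let $X^a=d^1\vee\dots\vee d^a$. For $a\ge2$, the definition of $I$ gives
$$F(X^a)-F(X^{a-1})=F(d^a)+\sigma(X^{a-1}\wedge d^a)+I(X^{a-1},d^a).$$
We bound the three terms on the right.

- The first is at most $0$.
- We have $X^{a-1}\wedge d^a=\bigvee_{b<a}(d^b\wedge d^a)$, which is a join of vectors supported in $S_a$. So the second is at most $\sum_{b<a}\sigma(d^b\wedge d^a)$.
- By Lemma 3.5(b), the third is at most $\sum_{b<a}I(d^b,d^a)$.

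Thus $F(X^a)-F(X^{a-1})\le2n(a-1)$. Since $F(X^1)\le0$, summing over $a$ gives $F(x)\le n^2(n-1)$. ∎

### 4.2 Reducing the Shortfall

For $B\subseteq U$, let
$$D(B)=\max\{F(x):x\in\mathcal L,\ x\text{ vanishes on }B\}.$$
This is the value of a linear program, and it lies in $[0,n^3]$. The function $D$ is nonincreasing. It is also supermodular. Indeed, let $x,x'$ attain $D(B),D(B')$. Then $x\vee x'$ vanishes on $B\cap B'$, and $x\wedge x'$ vanishes on $B\cup B'$. By Lemmas 3.5(a) and 4.4(a),
$$D(B)+D(B')\le D(B\cap B')+D(B\cup B').$$

If $A^*$ is feasible, then $D(B\cup A^*)=0$ by Lemma 3.4. Add the elements of $A^*$ to $B$ one at a time. By supermodularity, adding $v$ lowers $D$ by at most $D(B)-D(B\cup\{v\})$. Hence the inequality
$$\sum_vy_v\,\bigl(D(B)-D(B\cup\{v\})\bigr)\ge D(B)\tag{3}$$
holds whenever $y$ is the indicator vector of a feasible set.

We need the shortfall to remain small even if our selections inside any one set $S_a$ are undone. We therefore use the potential
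$$\Phi(A)=\sum_aD(A\setminus S_a),\qquad\text{with target }\ \epsilon=\frac1{4n}.$$
The following standard bound is proved in the appendix.

**Lemma 4.5.** *Let $\Psi\ge0$ be a nonincreasing set function with $\Psi(\emptyset)\le\Psi_0$, and let $0<\delta\le\Psi_0$. Suppose that $\Psi(A)>\delta$ and*
$$\sum_vy_v\bigl(\Psi(A)-\Psi(A\cup\{v\})\bigr)\ge\Psi(A)/2.\tag{4}$$
*Then some $v$ with $y_v>0$ lowers $\Psi$ by a positive amount that is at least $c_v\Psi(A)/(2C)$. Call adding such a node a greedy step. Any sequence of greedy steps that starts at $\emptyset$ and stops as soon as $\Psi\le\delta$ costs at most $2C\ln(\Psi_0/\delta)+C$.*

**Step 2.** Start with $A=\emptyset$. While $\Phi(A)>\epsilon$, test (3) for each set $B=A\setminus S_a$. If a test fails, return that inequality as a cut. Otherwise take a greedy step for $\Phi$.

To see that a greedy step is available, fix $a$ and let $B=A\setminus S_a$. Every coefficient in (3) is at most $D(B)$, and $S_a$ is light. So the nodes outside $S_a$ contribute at least $D(B)/2$ to the left side. For these nodes, $(A\cup\{v\})\setminus S_a=B\cup\{v\}$. Summing over $a$ gives (4) for $\Phi$.

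We have $\Phi(\emptyset)\le n^4$. Unless it returns a cut, Step 2 thus ends with a set $A$ of cost at most $2C\ln(4n^5)+C$ that satisfies
$$D(A)\le D(A\setminus S_a)\le\epsilon\qquad\text{for every }a.\tag{5}$$

### 4.3 Eliminating the Remaining Certificates

Certificates that avoid $A$ may still exist, and their shortfall may be arbitrarily small. We show that they fall into at most $n$ families. Let
$$Y_a=\{x\in\mathcal L:\ x\text{ vanishes on }A,\ \ F(x)\ge0,\ \ \mu_ax_a\ge1/2\}.$$

**Lemma 4.6.** *Every certificate that vanishes on $A_0\cup A$ has a positive multiple in some $Y_a$.*

*Proof.* Let $x$ be such a certificate. If $\rho(x)=0$, then all positive multiples of $x$ lie in $\mathcal L$, contradicting Lemma 4.4(c). So we can scale $x$ to have $\rho(x)=1$. Choose $a,b$ with $\varphi_{ab}(x)=1$. It suffices to show that $\mu_ax_a\ge1/2$.

Suppose not, and let $z=x_a\cdot z^a$. Then $\sigma(z)<1/2$, so $z\in\mathcal L$ by Lemma 4.4(b). The vector $x\vee z$ lies in $\mathcal L$ and vanishes on $A\setminus S_a$. Hence $F(x\vee z)\le\epsilon$ by (5). Now (1) gives
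$$\sigma(x\wedge z)\le\sigma(x)+\sigma(z)+F(x\vee z)<0+\tfrac12+\epsilon<1 .$$
But $x\wedge z$ is supported in $S_a$, equals $x_a$ at $a$, and is at most $x_b$ at $b$. It is therefore an $(a,b)$-witness for $x$, which contradicts $\varphi_{ab}(x)=1$. ∎

For each nonempty $Y_a$, define its *common support*
$$T_a=\bigcap_{x\in Y_a}\operatorname{supp}x .$$
In this case $\mu_a>0$ and $a\in T_a$.

**Step 3.** If some $T_a$ is light, add it to the pool, discard $A$, and restart from Step 1. Otherwise greedily select a set $A'$ that meets every $T_a$, and return $A_0\cup A\cup A'$.

In the second case, let $\Psi$ count the sets $T_a$ not yet met. Each has $y(T_a)\ge1/2$, so (4) holds. Lemma 4.5 with $\Psi_0=n$ and $\delta=1/2$ gives $c(A')\le2C\ln(2n)+C$. The returned set is feasible by Lemmas 3.4 and 4.6. Its cost is at most
$$2C+\bigl(2C\ln(4n^5)+C\bigr)+\bigl(2C\ln(2n)+C\bigr)\le(12\ln n+9)\,C .$$

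In the first case, we make progress on the normalization.

**Lemma 4.7.** *After $T_a$ is added to the pool, either Step 1 returns a cut, or $\mu_a$ drops to at most half of its previous value.*

*Proof.* For each $b\notin T_a$, choose a vector of $Y_a$ that vanishes at $b$. Choose one more vector of $Y_a$ arbitrarily. Since $a\in T_a$, we have chosen at most $n$ vectors. Their meet $z$ is supported in $T_a$ and has $z_a\ge1/(2\mu_a)$.

Form this meet one vector at a time. Each chosen vector has slack at most $0$. The join of a partial meet with the next vector lies in $\mathcal L$ and vanishes on $A$, so its shortfall is at most $D(A)\le\epsilon$. By (1), each step raises the slack by at most $\epsilon$. Hence $\sigma(z)\le n\epsilon=1/4$.

The vector $z/z_a$ equals $1$ at $a$ and has slack at most $\mu_a/2$. It is pooled once $T_a$ has been added. ∎

### 4.4 Implementation

We use the following facts (Grötschel, Lovász and Schrijver 1988, Chapter 6, in particular Theorem 6.4.9). Consider rational polyhedra defined by inequalities whose encoding lengths are at most a known bound. For these, exact separation and exact linear optimization are polynomial time equivalent. Optimization includes finding a point or reporting emptiness. Finite optimal values have encoding length polynomial in the dimension and the bound.

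In particular, we can separate over each polygon $\operatorname{conv}\Lambda$, as required in Lemma 3.3.

*Proof of Lemma 4.3.* Only the running time and the encoding length of the cuts remain to be checked.

A constraint $s\le F(z)$ is the conjunction of the inequalities $s\le\ell\cdot z$, where $\ell$ ranges over the load vectors obtained by choosing one point from each set $\Lambda$. These inequalities have polynomial encoding length, and the oracles find a most violated one. The constraint $x\in\mathcal L$ is expressed by introducing one witness for each pair $(a,b)$, which takes $O(n^3)$ variables.

Consequently, each of the following takes polynomially many linear programs of this kind:

- the tests of Step 1, by maximizing $F$ over $[0,1]^{S\cup S'}$;
- computing $\mu_a$, $S_a$ and any value $D(B)$;
- deciding whether $Y_a$ and $Y_a\cap\{x:x_b=0\}$ are empty, which determines $T_a$.

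The programs for $\mu_a$ and $D(B)$ depend only on the link system and on subsets of $U$. So their values have encoding length at most some polynomial $P$ in the size of the link system. This bounds the encoding length of the cuts.

It also shows that a positive $\mu_a$ lies in $[2^{-P},2^P]$. No $\mu_a$ increases when the pool grows. By Lemma 4.7, each restart either ends in a cut or at least halves a positive $\mu_a$. There are therefore $O(nP)$ restarts, and the pool has polynomial size. Each greedy phase takes at most $n$ steps. ∎

*Proof of Theorem 4.1.* If the nodes of cost zero form a feasible set, return it. Otherwise try all guesses $C=2^ic_v$ with $0<c_v<\infty$ and $0\le i\le\lceil\log_2n\rceil$. Taking $v$ to be the most expensive node of an optimal set shows that some guess satisfies $\mathsf{OPT}\le C<2\,\mathsf{OPT}$.

For each guess, let $Q_C$ be the polytope defined by the constraints on candidates, together with all inequalities that are valid for feasible sets and respect the length bound of Lemma 4.3. Run the ellipsoid method to find a point of $Q_C$. At each query, first check the constraints on candidates, and then run the rounding procedure. Stop as soon as it returns a feasible set.

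Until then, all answers are correct separating inequalities for $Q_C$. If $C\ge\mathsf{OPT}$, then $Q_C$ contains the indicator vector of an optimal set, so the method cannot report emptiness. In polynomial time it is either stopped or finds a point of $Q_C$. On such a point the rounding procedure cannot return a cut.

Thus every guess $C\ge\mathsf{OPT}$ yields a feasible set of cost at most $(12\ln n+9)C$. We return the cheapest set found. ∎

## 5 Applications

### 5.1 Source Location with Gains

Consider a directed network in which each arc has a finite capacity and a transfer function as in Section 2. Node $v$ has a demand $d_v$. It may open, at cost $c_v$, a source that supplies up to $s_v$ units. Resource may travel over any number of arcs. At every node, arrivals plus supply minus departures must be at least the demand.

**Corollary 5.1.** *If opening all sources meets the demands, then a set of sources that meets them and costs $O(\log n)$ times the minimum can be found in polynomial time.*

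*Proof.* Give node $v$ base load $d_v-s_v$ and infinite cost. Turn each arc into a link with points $(t,-g(t))$, as in Lemma 3.3. Add a node $v''$ with base load $s_v$ and cost $c_v$, and a link $(v,v'')$ with points $(0,0)$ and $(s_v,-s_v)$.

If $v''$ is not selected, this link must choose $(s_v,-s_v)$, which cancels the supply at $v$. If $v''$ is selected, the link may choose $(0,0)$. So the feasible sets of finite cost are exactly the sufficient sets of sources, and Theorem 4.1 applies. ∎

### 5.2 Reaching the Epidemic Threshold

Let $M$ be a symmetric rational $n\times n$ matrix with nonnegative off-diagonal entries. Its *edges* are the pairs $e=\{u,v\}$ of distinct nodes with $M_e=M_{uv}>0$. Removing a node deletes its row and column. Removing an edge sets its two entries to zero. Each node and edge has a nonnegative rational or infinite removal cost.

Given a rational $\tau$, a removal is *sufficient* if the remaining matrix has no eigenvalue above $\tau$.

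**Theorem 5.2.** *If a sufficient removal of finite cost exists, then one of cost at most $48\ln n+18$ times the minimum can be found in deterministic polynomial time.*

The reduction lets an edge of weight $M_e$ place loads $M_et$ and $M_e/t$ on its ends. This is the classical certificate by scaled diagonal dominance (see Boman et al. 2005). We view the curve of load pairs as a transfer function, and discretize it with exponentially many points.

*Proof.* Replace $M$ by $M-\tau\,\mathrm{Id}$ and clear denominators. We may then assume that $\tau=0$ and that the entries are integers of absolute value at most an integer $W\ge1$. Let
$$\eta=(nW)^{-n},\qquad K=2nW/\eta,\qquad \Gamma=\{i/K: i=1,\dots,K^2\}.$$

We need two estimates. First, let $M'$ be any remaining matrix. Its eigenvalues have absolute value at most $nW$. The product of its nonzero eigenvalues is a nonzero integer, since up to sign it is a coefficient of the characteristic polynomial. Hence
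$$\text{every nonzero eigenvalue of }M'\text{ has absolute value at least }\eta.\tag{6}$$
Second, for all $s,s'\ge0$,
$$\min_{t\in\Gamma}\,(ts+s'/t)\le2\sqrt{ss'}+(s+s')/K.\tag{7}$$
Indeed, if $s'\ge K^2s$, take $t=K$. Otherwise take $t\in\Gamma$ between $\sqrt{s'/s}$ and $\sqrt{s'/s}+1/K$.

*Construction.* The link system has a node for every node and every edge of $M$, with the same costs. This gives at most $n^2$ nodes. An original node $v$ has base load $M_{vv}-\eta/2$, and an edge node has base load $0$. For each edge $e$, name its ends $u$ and $v$ arbitrarily, and add two links:

- a link $(e,v)$ with points $(M_et,\,M_e/t)$ for $t\in\Gamma$;
- a link $(e,u)$ with points $(0,0)$ and $(-M_eK,\,M_eK)$.

The first set is accessible. Its points have polynomial encoding length, and a linear function on it has the form $\lambda t+\lambda'/t$. If $\lambda'\ge0$, this is convex in $t$ and is minimized by binary search. Otherwise it is concave and is minimized at an endpoint.

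We show that a set $A$ is feasible if and only if removing it is sufficient. Theorem 4.1 then completes the proof. Let $M'$ be the matrix left after removing $A$. Say that an edge *survives* if neither it nor either of its ends is in $A$.

*Feasible sets are sufficient.* Fix choices for the links that show feasibility. Let $e$ be a surviving edge, and let $(q,q')$ be the point chosen by link $(e,v)$. The region $\{q,q'>0,\ qq'\ge M_e^2\}$ is convex, so it contains this point. Since node $e$ has load at most $0$, link $(e,u)$ puts load at least $q$ on $u$. Moreover, every real vector $\xi$ satisfies
$$2M_e\xi_u\xi_v\le q\,\xi_u^2+q'\xi_v^2 .$$
All links put nonnegative load on original nodes, and the total they put on a remaining node $v$ is at most $\eta/2-M_{vv}$. Summing over the surviving edges gives $\xi^{\mathsf T}M'\xi\le(\eta/2)\|\xi\|^2$. By (6), $M'$ has no positive eigenvalue.

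*Sufficient sets are feasible.* Let $x\ge0$ vanish on $A$. For an edge $e$, let $m_e=\min(x_e,x_u)$. Its two links contribute
$$M_e\min_{t\in\Gamma}(tx_e+x_v/t)-M_eK(x_e-m_e)$$
to $F(x)$. Since $t\le K$, this is at most $M_e\min_{t\in\Gamma}(tm_e+x_v/t)$. By (7), it is therefore at most
$$2M_e\sqrt{m_ex_v}+\frac WK(x_u+x_v).$$
The first term is zero unless $e$ survives, and it is always at most $2M_e\sqrt{x_ux_v}$. Put $\xi_v=\sqrt{x_v}$ for the remaining original nodes. Then
$$F(x)\le\xi^{\mathsf T}M'\xi+\Bigl(\frac{nW}K-\frac\eta2\Bigr)\|\xi\|^2=\xi^{\mathsf T}M'\xi\le0 .$$
By Lemma 3.4, $A$ is feasible. ∎

**Remark.** When $M$ is a weighted adjacency matrix, its largest eigenvalue is the spectral radius. Infinite edge costs then give the vaccination problem, and infinite node costs give the contact removal problem. When $M$ is minus a graph Laplacian and edge costs are infinite, the theorem selects nodes to ground so that the smallest eigenvalue of the grounded Laplacian reaches a prescribed value.

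Even for unweighted graphs, the reduction uses exponentially small numbers and exponentially many breakpoints. It therefore needs a ratio that depends on neither.

## A Missing Proofs

**Proof of Theorem 3.1.** For every $\delta>0$, it is NP-hard to approximate set cover within $(1-\delta)$ times the natural logarithm of the instance size (Dinur and Steurer 2014, Corollary 1.5). We use the equivalent hitting set form: given nonempty sets $H_1,\dots,H_m$ with union $X$, find a smallest subset of $X$ that meets them all. Duplicating every element preserves the optimum, so assume that $|H_j|\ge2$ for all $j$.

We build the network on the incidence graph, as Chandrasekaran, Chekuri and Kulkarni (2025) do for density deletion.

- Each $v\in X$ becomes a node with $r_v=0$ and $\alpha_v=1$. Its threshold is the number of sets that contain it.
- Each set $H_j$ becomes a node $j$ with $r_j=|H_j|-1$, $\alpha_j=0$ and $\theta_j=1$. It is joined to the elements of $H_j$ by edges of weight $1/(|H_j|-1)$.
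- The attacked node has resource $0$, value $0$ and threshold $1$. It is joined to all other nodes by edges of weight $0$.

For $k\ge1$ the attack reaches every node. Node $j$ can send at most one unit to each of its elements. So an element is defended exactly when it receives one unit from every set that contains it. Node $j$ can provide this for any proper subset of $H_j$, but not for all of $H_j$.

Hence the lost elements of any strategy form a hitting set. Conversely, for any hitting set, some strategy defends all the other elements. The optimal loss thus equals the minimum size of a hitting set. The number of nodes is linear in the size of the instance, and the theorem follows. ∎

**Proof of Lemma 4.5.** Let $\delta_v=\Psi(A)-\Psi(A\cup\{v\})$. By (4), there are nodes with $y_v>0$ and $\delta_v>0$. If all of them had $\delta_v<c_v\Psi(A)/(2C)$, the bound on the cost of $y$ would give $\sum_vy_v\delta_v<\Psi(A)/2$. This contradicts (4), so a greedy step exists.

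A greedy step that adds $v$ multiplies $\Psi$ by at most $e^{-c_v/(2C)}$. Before the last step we still have $\Psi>\delta$, so the earlier steps cost at most $2C\ln(\Psi_0/\delta)$ in total. The last node has $y_v>0$, and hence costs at most $C$. ∎
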